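\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Finding a Planted Hypergraph Clique from the Adjacency Matrix: Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A clique on $k$ vertices is planted in a random $d$-uniform hypergraph on $n$ vertices, $d\ge3$, and we observe only the adjacency matrix, which records how many hyperedges contain each pair. Alaluusua and Vinay Kumar analyzed a spectral method for this model and raised the problem of determining its limits of inference. We solve this problem when the mean entry $\lambda$ of the matrix is at least $\log^3n$ and the hyperedge density is bounded away from one. Detection, almost exact recovery and exact recovery have sharp thresholds at $k=\Theta((\lambda\log n)^{1/(2d-3)})$, and we find the constants. Under the planted clique conjecture for graphs, the threshold for polynomial time algorithms is $\lambda^{1/(2d-4)}$ up to logarithmic factors. The lower bounds rest on a total variation comparison between adjacency matrices that have the same expectation.
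\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hypergraphs observed through pairs}
Data on group interactions are often summarized by counting how many groups contain each pair of objects. These counts form the \emph{adjacency matrix}, or similarity matrix, of a hypergraph. Several clustering algorithms are built on this matrix \cite{KBG,CZ,GJ}, so one would like to know what is lost in forming it.

For very sparse random hypergraphs nothing is lost. If the average degree is $n^\delta$ with $\delta<\frac{d-1}{d+1}$, then a random $d$-uniform hypergraph can be reconstructed from its adjacency matrix \cite{BGP,BGPY}. For larger $\delta$ reconstruction is impossible \cite{BGPY}. This leaves open which planted structures can still be found. We study the question for a planted clique.

\subsection{The planted hypergraph clique model}
Let $\cE=\binom{[n]}d$. We call its elements hyperedges and encode a $d$-uniform hypergraph by its indicator vector $T\in\{0,1\}^{\cE}$.

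\begin{definition}[Planted clique]
Under the null distribution $\PP_0$, the $T_e$ are independent Bernoulli variables with mean $p$. For $S\subset[n]$, the distribution $\PP_S$ is obtained from $\PP_0$ by setting $T_e=1$ for all $e\subset S$. In the planted model, $S$ is a uniformly random $k$-set and $T\sim\PP_S$.
\end{definition}

\begin{definition}[Adjacency matrix]
The adjacency matrix $A$ of $T$ has zero diagonal and entries $A_{uv}=\sum_{e\supset\{u,v\}}T_e$ for $u\ne v$.
\end{definition}

The observer knows $n,d,k,p$ and sees only $A$. An estimator $\hat S$ is a $k$-set computed from $A$. There are three standard goals as $n\to\infty$.
\begin{enumerate}
\item \textbf{Detection:} distinguish the null and planted models with error probability $o(1)$.
\item \textbf{Almost exact recovery:} achieve $\E|\hat S\cap S|=(1-o(1))k$.
\item \textbf{Exact recovery:} achieve $\PP(\hat S=S)=1-o(1)$.
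\end{enumerate}

Alaluusua and Vinay Kumar \cite{AK} showed that, for constant $p$, spectral methods achieve detection when $k\ge C\sqrt n$ and exact recovery when $k\gg\sqrt n$. They formulate the problem of locating the information-theoretic and computational boundaries in $k$, and leave the limits of inference from $A$ open \cite[Sections 1 and 4.2]{AK}. To our knowledge, the only available impossibility results are those for an observer who sees all of $T$. These apply to cliques of size $O(\log^{1/(d-1)}n)$ \cite{BE,YS}.

\subsection{Our results}
For constant $p$ the answer is as follows.

\begin{theorem}\label{thm:intro}
Fix $d\ge3$ and $p,\eps\in(0,1)$. Let $\beta=\frac{d-2}{2d-3}$, $c_1=4(1-\beta)$, $c_2=2(1+\sqrt\beta)^2$, and
\[
k_i=\Big(c_i\,(d-2)!\,\frac p{1-p}\,n^{d-2}\log n\Big)^{\frac1{2d-3}},\qquad i=1,2.
\]
Detection and almost exact recovery from $A$ are possible if $k\ge(1+\eps)k_1$ and impossible if $k\le(1-\eps)k_1$. Exact recovery is possible if $k\ge(1+\eps)k_2$ and impossible if $k\le(1-\eps)k_2$.
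\end{theorem}

For example, when $d=3$ and $p=\frac12$ the thresholds are $(\frac83n\log n)^{1/3}$ and $(\frac{8+4\sqrt3}3n\log n)^{1/3}$. Theorem~\ref{thm:main} gives the sharp thresholds for densities down to order $n^{2-d}\log^3n$. Theorem~\ref{thm:comp} locates the computational threshold in the same range, up to logarithmic factors, by a reduction from planted clique in ordinary graphs. We do not treat smaller densities.

Our starting point is an idea of Cole and Zhu \cite{CZ}. The entries of $A$ are dependent, but every linear statistic of $A$ is a sum over independent hyperedges. Its tails are therefore light enough for a union bound over exponentially many events. Following their plan, we first locate the hidden set approximately and then remove the remaining errors by counting.

\subsection{Why is a lower bound difficult?}\label{sec:why}
The probability of a given adjacency matrix is a sum over all hypergraphs with prescribed pair counts, and we have no usable formula for it. Revealing $T$ to the observer restores independence, but also exposes cliques of polylogarithmic size.

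We therefore change the hypergraph before revealing it. Theorem~\ref{thm:compare} shows that the law of $A$ barely moves when the hyperedge probabilities are altered symmetrically while $\E A$ is kept fixed. This lets us replace the clique by a very small excess density on the hyperedges that meet $S$ in exactly two vertices. Below the claimed thresholds, $S$ cannot be found in the new hypergraph even when all of it is visible.

\subsection{Comparison with earlier work}
The table lists conditions on $k$ for an observer who sees only $A$. Here $\lambda=p\binom{n-2}{d-2}$ is the mean entry of $A$ under $\PP_0$.

\begin{center}\small
\begin{tabular}{lll}
\hline\hline
Source & Clique size & Conclusion\\[.5ex]
\hline
\cite{AK} & $k\gg(\lambda n)^{1/(2d-2)}$ & Spectral method succeeds\\[.5ex]
Theorem~\ref{thm:comp}(a) & $k\ge C(\lambda\log n)^{1/(2d-4)}$ & Entrywise counting succeeds\\[.5ex]
Theorem~\ref{thm:comp}(b) & $k\le c(\lambda/\log^2n)^{1/(2d-4)}$ & As hard as planted clique in graphs\\[.5ex]
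Theorem~\ref{thm:main} & $k=\Theta((\lambda\log n)^{1/(2d-3)})$ & Sharp statistical thresholds\\
\hline
\end{tabular}
\end{center}

The thresholds agree with those that Hajek, Wu and Xu \cite{HWX} proved for recovering a submatrix when the entries are independent and Gaussian. Once independence is restored, we use the truncated second moment method of \cite{BI,AV} and a vertex swap as in \cite{HWX}. Our reduction uses the rejection sampling device of \cite{MW,BBH}.

The comparison theorem is the main new step, and it also borrows ideas. Entropy was used to bound the effect of shifting a random walk in \cite{BDKY}, and to limit the reconstruction of hyperedges in \cite{BGPY}. Multiplying smoothness bounds across independent summands is familiar from local limit theorems \cite{RR}. Moment matching was used to compare sums of indicators in total variation in \cite{DP}.

\section{Scan algorithm and main results}

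Fix $d\ge3$ and $\eta\in(0,1)$. We allow $p$ and $k$ to depend on $n$, and assume throughout that $n$ is large and
\begin{equation}\label{eq:assume}
\lambda:=p\binom{n-2}{d-2}\ge\log^3n,\qquad p\le1-\eta,\qquad d\le k\le n^{2/3}.
\end{equation}
For $k<d$ nothing is planted, and for $k>n^{2/3}$ all three problems are easy (Appendix~\ref{sec:count}). Logarithms are natural. Implicit constants depend only on the fixed parameters, and w.h.p.\ means with probability $1-o(1)$.

Under $\PP_0$, each off-diagonal entry of $A$ has variance $\sigma^2$, and planting raises the mean of the entries inside $S$ by $m$, where
\[
\sigma^2=(1-p)\lambda,\qquad m=(1-p)\binom{k-2}{d-2}=\Theta(k^{d-2}).
\]
The signal-to-noise ratio and its two critical values are
\[
\Lambda=\frac{km^2}{\sigma^2}=\Theta\Big(\frac{k^{2d-3}}\lambda\Big),\qquad
\tau_1=4\log\frac nk,\qquad
\tau_2=\max\Big\{\tau_1,\ 2\big(\sqrt{\log n}+\sqrt{\log k}\big)^2\Big\}.
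\]
Note that $\frac43\log n\le\tau_1\le\tau_2\le8\log n$, and that $\Lambda=\Omega(\log n)$ forces $k\to\infty$. Write $K=\binom k2$, and let $A(U)$ be the sum of $A_{uv}$ over the unordered pairs in $U$.

\begin{algorithm}[h]
\caption{}\label{alg:scan}
Given $A$ and the parameters $n,d,k,p$:
\begin{enumerate}
\item Let $\hat S$ be a $k$-set $U$ that maximizes $A(U)$.
\item Declare that a clique is present if $A(\hat S)\ge K(\lambda+m)-\sigma k^{3/2}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and fix $\eps\in(0,1)$.
\begin{enumerate}[(a)]
\item If $\Lambda\ge(1+\eps)\tau_1$, then Algorithm~\ref{alg:scan} achieves detection and almost exact recovery.
\item If $\Lambda\ge(1+\eps)\tau_2$, then it achieves exact recovery.
\item If $\Lambda\le(1-\eps)\tau_1$, then the null and planted laws of $A$ are at total variation distance $o(1)$, and every estimator has $\E|\hat S\cap S|=o(k)$.
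\item If $\Lambda\le(1-\eps)\tau_2$, then every estimator has $\PP(\hat S=S)=o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
For constant $p$ and $k\to\infty$,
\[
\Lambda=(1+o(1))\frac{1-p}p\cdot\frac{k^{2d-3}}{(d-2)!\,n^{d-2}}.
\]
When $k=n^{\beta+o(1)}$ we have $\tau_i=(c_i+o(1))\log n$; here $c_2>c_1$ because $\beta>\frac19$. The ratios $\Lambda/\tau_1$ and $\Lambda/\tau_2$ increase with $k$, so the claim follows from Theorem~\ref{thm:main} and Appendix~\ref{sec:count}.
\end{proof}

Section~\ref{sec:conc} proves a concentration bound, which Sections~\ref{sec:approx} and~\ref{sec:exact} use to obtain parts (a) and (b). Section~\ref{sec:compare} proves the comparison theorem. Parts (c) and (d) are deduced from it in Section~\ref{sec:lower}, and the computational lower bound in Section~\ref{sec:hard}.

\subsection{Running time}
Algorithm~\ref{alg:scan} examines $\binom nk$ sets. The next theorem describes what can be done in polynomial time.

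\begin{theorem}\label{thm:comp}
Assume \eqref{eq:assume}.
\begin{enumerate}[(a)]
\item If $m\ge7\sigma\sqrt{\log n}$, then detection and exact recovery are possible in one pass over $A$.
\item If $m\le\sigma/\log n$, then there is a randomized polynomial time map from graphs on $[n]$ to matrices with the following property. On input $G(n,\frac12)$, its output is within $o(1)$ in total variation of the law of $A$ under $\PP_0$. On input $G(n,\frac12)$ with a clique planted on any $k$-set $S$, its output is within $o(1)$ of the law of $A$ under $\PP_S$.
\end{enumerate}
\end{theorem}

The planted clique conjecture asserts that no polynomial time algorithm detects or recovers a planted clique of size $o(\sqrt n)$ in $G(n,\frac12)$. The hypothesis of (b) implies $k=o(\sqrt n)$. So, under the conjecture, the computational threshold is $k=\lambda^{1/(2d-4)}$ up to logarithmic factors. For constant $p$, the spectral method of \cite{AK} is then optimal up to such factors. Part (b) concerns $A$ only; it does not address the question of Luo and Zhang \cite{LZ} about reductions to the full hypergraph.

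\section{Concentration of linear statistics}\label{sec:conc}

From now on we view $A$ as a vector indexed by pairs $g\in\binom{[n]}2$. Then $A=WT$, where $W_{ge}=1$ if $g\subset e$ and $W_{ge}=0$ otherwise. Working under $\PP_0$ or a fixed $\PP_S$, put $M=A-\E A$. For a set $\Gamma$ of pairs let $M(\Gamma)=\sum_{g\in\Gamma}M_g$. For a vertex set $U$ we abbreviate $M(\binom U2)$ to $M(U)$.

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, exceeds $\sqrt{2Vt}+Bt$ with probability at most $e^{-t}$.

\begin{lemma}\label{lem:conc}
There is $\bar\sigma=(1+o(1))\sigma$ such that, for every nonempty $\Gamma$ spanning at most $2n^{2/3}$ vertices, every $0\le t\le|\Gamma|\log^2n$, and either choice of sign,
\[
\PP\big(\pm M(\Gamma)>\bar\sigma\sqrt{2|\Gamma|t}\big)\le e^{-t}.
\]
\end{lemma}

\begin{proof}
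We have $M(\Gamma)=\sum_ew_e(T_e-\E T_e)$, where $w_e\le\binom d2$ counts the pairs of $\Gamma$ inside $e$. Each $T_e$ has variance at most $p(1-p)$. Sorting the ordered pairs $(g,g')\in\Gamma^2$ by $|g\cap g'|$ gives
\[
\sum_ew_e^2\le|\Gamma|\Big[\binom{n-2}{d-2}+4n^{2/3}\binom{n-3}{d-3}+2n^{4/3}\binom{n-4}{d-4}\Big].
\]
The total variance is thus at most $(1+O(n^{-1/3}))\sigma^2|\Gamma|$. The linear term in Bernstein's inequality is negligible, because $t/(\sigma\sqrt{|\Gamma|t})\le(\log n)/\sigma=o(1)$.
\end{proof}

\section{Finding an approximate clique}\label{sec:approx}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Under $\PP_S$, Lemma~\ref{lem:conc} with $t=k/2$ gives $M(S)\ge-\sigma k^{3/2}$ w.h.p., so a clique is declared. Under $\PP_0$, take $t=k\log(en/k)+k$ and a union bound. W.h.p.\ every $k$-set $U$ satisfies
\[
A(U)-K\lambda\le\bar\sigma\sqrt{2Kt}=(1+o(1))\,mK\sqrt{\tau_1/\Lambda}.
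\]
Since $\sigma k^{3/2}=O(mK/\sqrt\Lambda)=o(mK)$, no clique is declared. This proves detection.

Now work under $\PP_S$ and fix $\delta>0$. For a $k$-set $U$ with $r=|U\setminus S|\ge\delta k$, the sets $\Gamma_U=\binom U2\setminus\binom S2$ and $\Gamma'_U=\binom S2\setminus\binom U2$ both have size
\[
K_r=\frac{r(2k-r-1)}2\ge\frac{r(k-1)}2,
\]
and $A(U)-A(S)=-mK_r+M(\Gamma_U)-M(\Gamma'_U)$.

There are at most $2^k(en/r)^r$ sets $U$ for each $r$. Apply Lemma~\ref{lem:conc} to each $\Gamma_U$ with $t=r\log(en/r)+2k=(1+o(1))r\log(n/k)$. The set $\Gamma'_U$ depends only on $U\cap S$, so $t=2k$ suffices for it. W.h.p., for all these $U$,
\[
A(U)-A(S)\le-mK_r+(1+o(1))\sigma\sqrt{2K_r\,r\log(n/k)}
\le mK_r\Big(-1+(1+o(1))\sqrt{\tau_1/\Lambda}\Big)<0.
\]
Hence $|\hat S\setminus S|<\delta k$ w.h.p., and $\delta$ was arbitrary.
\end{proof}

\section{From an approximate clique to exact recovery}\label{sec:exact}

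\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Work under $\PP_S$ and fix a small $\delta>0$. By Section~\ref{sec:approx}, it suffices to show that w.h.p.\ $A(U)<A(S)$ for all $k$-sets $U$ with $1\le r=|U\setminus S|\le\delta k$.

Put $X=S\setminus U$, $Y=U\setminus S$ and $Z_v=\sum_{w\in S\setminus\{v\}}M_{vw}$. Let $M(X,Y)$ be the sum of $M$ over the pairs joining $X$ to $Y$. Then
\begin{equation}\label{eq:swap}
A(U)-A(S)=-mK_r+\sum_{v\in Y}Z_v-\sum_{u\in X}Z_u+M(X)+M(Y)-M(X,Y),
\end{equation}
and $K_r\ge(1-\delta)rk$.

Apply Lemma~\ref{lem:conc} with $t=\log n+\log\log n$ to each $Z_v$, $v\notin S$, and with $t=\log k+\log\log n$ to each $-Z_u$, $u\in S$. Since $mk=\sigma\sqrt{k\Lambda}$, w.h.p.
\[
\max_{v\notin S}Z_v-\min_{u\in S}Z_u\le(1+o(1))\sigma\sqrt{k\tau_2}\le\frac{(1+o(1))\,mk}{\sqrt{1+\eps}}.
\]
Each of the last three terms of \eqref{eq:swap} is either an empty sum or a sum over between $r/2$ and $r^2$ pairs. There are at most $n^{2r}$ choices of $(X,Y)$. Taking $t=3r\log n$, w.h.p.\ these three terms together are at most
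\[
3\bar\sigma r\sqrt{6r\log n}\le8\sqrt\delta\,rmk
\]
for every $U$, where we used $\Lambda\ge\log n$. So \eqref{eq:swap} is at most
\[
rmk\big(-1+\delta+(1+\eps)^{-1/2}+8\sqrt\delta+o(1)\big),
\]
which is negative if $\delta$ is small enough.
\end{proof}

\section{Comparing adjacency matrices with the same expectation}\label{sec:compare}

Fix a $k$-set $S$. For $x\in[0,1]^\cE$, let $\mu_x$ be the law of $A=WT$ when the $T_e$ are independent with means $x_e$.

\begin{definition}[Admissible vector]
A vector $x\in\mathbb R^\cE$ is \emph{symmetric} if $x_e$ depends only on $|e\cap S|$. A symmetric $x\in[0,1]^\cE$ is \emph{admissible} if $p/2\le x_e\le1-\eta/2$ for all $e\not\subset S$.
\end{definition}

\begin{theorem}\label{thm:compare}
Assume \eqref{eq:assume} and $k\le\lambda$. If $x,y$ are admissible and $Wx=Wy$, then
\[
\TV(\mu_x,\mu_y)=O\Big(\frac{\|x-y\|_1}{k\lambda}\Big).
\]
\end{theorem}

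We work with finitely supported signed measures on $\mathbb Z^{\binom{[n]}2}$. Products are convolutions, and $\|\cdot\|$ is the $\ell_1$ norm, which is submultiplicative. Write $[a]$ for the unit mass at $a$, write $1=[0]$, and put $\nabla_f=[W\1_f]-1$ for $f\in\cE$. Then
\[
\mu_x=\prod_{f\in\cE}(1+x_f\nabla_f).
\]
Fix an admissible $x$ and write $\mu=\mu_x$. For $F\subset\cE$ let
\[
\mu^F=\prod_{f\notin F}(1+x_f\nabla_f),\qquad \partial_F\mu=\mu^F\prod_{f\in F}\nabla_f .
\]
The second measure is the mixed partial derivative of $\mu_x$ in the variables $x_f$, $f\in F$.

Our task is to bound $\sum_fh_f\partial_{\{f\}}\mu$ when $Wh=0$. We show that $\mu$ is smooth in every hyperedge direction (Lemma~\ref{lem:smooth}). It follows that a combination of the $\partial_F\mu$ is small if its moments of order at most five vanish (Lemma~\ref{lem:match}). We then cancel the moments of $\sum_fh_f\partial_{\{f\}}\mu$ by adding higher derivatives (Lemma~\ref{lem:correct}). The added terms are spread over so many sets $F$ that an $L^2$ bound controls them.

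We begin with a local inverse of $W$.

\begin{lemma}\label{lem:inverse}
For every pair $g$ and every $(d+2)$-set $B\supset g$, there is a unique vector $\rho_{g,B}$ supported on $\binom Bd$ with $W\rho_{g,B}=\1_g$. Its entries belong to a finite set of rationals depending only on $d$.
\end{lemma}

\begin{proof}
Identify each $d$-subset of $B$ with its complement in $B$. The restriction of $W$ to $\binom B2\times\binom Bd$ becomes the adjacency matrix of the Kneser graph on $\binom B2$. Its eigenvalues are $\binom d2$, $-(d-1)$ and $1$, so it is an invertible integer matrix that depends only on $d$.
\end{proof}

By uniqueness, the vectors $\rho_{g,B}$ are compatible with permutations of the vertices.

\subsection{Smoothness}

\begin{lemma}\label{lem:smooth}
For any $f_1,\dots,f_6\in\cE$, not necessarily distinct, and any $F\subset\cE$ with $|F|\le5$,
\[
\|\nabla_{f_1}\cdots\nabla_{f_6}\,\mu^F\|=O(\lambda^{-2}).
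\]
\end{lemma}

\begin{proof}
Choose disjoint vertex sets $U_1,\dots,U_6$ of size $\lfloor n/7\rfloor$ that avoid $S$, all the $f_i$, and all members of $F$. Let $\cE_i=\binom{f_i\cup U_i}d\setminus\{f_i\}$. These families are disjoint from each other and from $F$, and they contain no subset of $S$. Therefore
\begin{equation}\label{eq:split}
\|\nabla_{f_1}\cdots\nabla_{f_6}\,\mu^F\|\le\prod_{i=1}^6\Big\|\nabla_{f_i}\prod_{e\in\cE_i}(1+x_e\nabla_e)\Big\|.
\end{equation}
Fix $i$ and put $f=f_i$, $U=U_i$, $q=\eta p$. For $e\in\cE_i$ we have $q/2\le x_e\le1-q/2$, so
\[
1+x_e\nabla_e=q\,(1+\tfrac12\nabla_e)+(1-q)(1+x'_e\nabla_e)\quad\text{for some }x'_e\in[0,1].
\]
Let $\cF$ contain each member of $\binom{f\cup U}d$ independently with probability $q$, and put $\pi_\cF=\prod_{e\in\cF}(1+\frac12\nabla_e)$. Expanding the product shows that the $i$th factor in \eqref{eq:split} is at most $\E\|\nabla_f\pi_{\cF\setminus\{f\}}\|$.

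For fixed $\cF$, the measure $\pi_\cF$ is the law of $Y=\sum_{e\in\cF}\xi_eW\1_e$, where the $\xi_e$ are independent fair bits. The two conditional laws of $Y$ given $\xi_e$ differ by $\nabla_e\pi_{\cF\setminus\{e\}}$. Pinsker's inequality then bounds the mutual information from below: $I(\xi_e;Y)\ge\frac18\|\nabla_e\pi_{\cF\setminus\{e\}}\|^2$. The $\xi_e$ are independent and $Y$ takes at most $n^{dn^2}$ values, so
\[
\frac18\sum_{e\in\cF}\|\nabla_e\pi_{\cF\setminus\{e\}}\|^2\le\sum_{e\in\cF}I(\xi_e;Y)\le H(Y)\le dn^2\log n.
\]
Now average over $\cF$. The event $e\in\cF$ is independent of $\cF\setminus\{e\}$, and all $d$-subsets of $f\cup U$ play the same role. Hence
\[
q\binom{|U|+d}d\,\E\|\nabla_f\pi_{\cF\setminus\{f\}}\|^2\le8dn^2\log n.
\]
The coefficient on the left is $\Theta(\lambda n^2)$. Each factor in \eqref{eq:split} is thus $O(\sqrt{(\log n)/\lambda})=O(\lambda^{-1/3})$.
\end{proof}

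\subsection{Moment matching}
Introduce a variable $\theta_g$ for each pair $g$, and put $\theta_f=\sum_{g\subset f}\theta_g$ for $f\in\cE$. Define the power series
\[
\psi_F(\theta)=\prod_{f\in F}\frac{\exp(\theta_f)-1}{1+x_f(\exp(\theta_f)-1)}=\prod_{f\in F}\theta_f+(\text{terms of degree}>|F|).
\]
This is the Laplace transform of $\partial_F\mu$ divided by that of $\mu$.

\begin{lemma}\label{lem:match}
Let $c=(c_F)$ be real coefficients indexed by the sets $F\subset\cE$ with $1\le|F|\le5$. If $\sum_Fc_F\psi_F$ has no terms of degree at most $5$, then $\|\sum_Fc_F\partial_F\mu\|=O(\lambda^{-2}\|c\|_1)$.
\end{lemma}

\begin{proof}
For signed measures, write $\varphi\equiv\varphi'$ if
\[
\varphi-\varphi'=\sum_i\omega_i\nabla_{f_{i1}}\cdots\nabla_{f_{i6}}\quad\text{with}\quad\sum_i\|\omega_i\|=O(1).
\]
This relation survives a bounded number of additions, and of multiplications by measures of bounded norm. By Lemma~\ref{lem:smooth}, it implies $\|(\varphi-\varphi')\mu^F\|=O(\lambda^{-2})$ whenever $|F|\le5$.

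\emph{Step 1: logarithms of shifts.} Let $\Exp$ and $\Log$ be the Taylor polynomials of degree $5$ of $\exp$ at $0$ and of $\log$ at $1$. For $b\in\mathbb R^\cE$ put $D(b)=\sum_fb_f\Log(1+\nabla_f)$. This is linear in $b$, and $\|D(b)\|=O(\|b\|_1)$.

Suppose that $b$ has nonnegative integer entries and $\|b\|_1=O(1)$. Then $[Wb]=\prod_f(1+\nabla_f)^{b_f}$, and
\begin{equation}\label{eq:logexp}
\Log[Wb]\equiv D(b),\qquad[Wb]\equiv\Exp D(b).
\end{equation}
Indeed, in each case the difference of the two sides is a polynomial in $O(1)$ of the $\nabla_f$, with bounded degree and coefficients. The formal identities for $\exp$ and $\log$ show that it has no terms of degree at most $5$.

If $z$ is an integer vector with $Wz=0$ and $\|z\|_1=O(1)$, then its positive and negative parts satisfy $[Wz^+]=[Wz^-]$. The first relation in \eqref{eq:logexp} gives $D(z)\equiv0$.

\emph{Step 2: coordinates.} For each pair $g$ choose any $(d+2)$-set $B(g)\supset g$, and put $D_g=D(\rho_{g,B(g)})$. Let $b$ be as in \eqref{eq:logexp} and let $a=Wb$. The vector $b-\sum_ga_g\rho_{g,B(g)}$ lies in the kernel of $W$. By Lemma~\ref{lem:inverse}, a fixed positive multiple of it is an integer vector of bounded norm. Step 1 gives $D(b)\equiv\sum_ga_gD_g$, and hence
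\begin{equation}\label{eq:taylor}
[a]\equiv\Exp\Big(\sum_ga_gD_g\Big).
\end{equation}

\emph{Step 3: cancellation.} Put
\[
\varphi_F=\prod_{f\in F}\Big(\nabla_f\sum_{j=0}^5(-x_f\nabla_f)^j\Big).
\]
Summing the geometric series gives $\varphi_F\mu=\partial_F\mu\prod_{f\in F}(1-x_f^6\nabla_f^6)$. By Lemma~\ref{lem:smooth}, $\|\varphi_F\mu-\partial_F\mu\|=O(\lambda^{-2})$.

Let $P_F(\theta)=\sum_a\varphi_F(a)\Exp\langle a,\theta\rangle$. This is the Taylor polynomial of degree $5$ of the Laplace transform of $\varphi_F$. The transform is multiplicative and sends $\nabla_f$ to $\exp(\theta_f)-1$, so $P_F$ is also the Taylor polynomial of degree $5$ of $\psi_F$.

The measure $\varphi_F$ is a combination, with bounded coefficients, of $O(1)$ masses $[Wb]$, where $b$ is a nonnegative integer vector and $\|b\|_1\le30$. So \eqref{eq:taylor} gives $\varphi_F\equiv P_F((D_g)_g)$, and
\[
\big\|\partial_F\mu-P_F((D_g)_g)\,\mu\big\|=O(\lambda^{-2}).
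\]
Multiply by $c_F$ and sum over $F$. The polynomial $\sum_Fc_FP_F$ is zero by hypothesis, and the lemma follows.
\end{proof}

\subsection{Cancelling the moments}
Call $F\subset\cE$ \emph{spread} if every $f\in F$ has $d-2$ vertices outside $S$ that belong to no other member of $F$. Let $\mathfrak S$ be the group of permutations of $[n]$ that preserve $S$.

\begin{lemma}\label{lem:correct}
Let $h$ be symmetric with $Wh=0$. There are $\mathfrak S$-invariant coefficients $(c_F)_{1\le|F|\le5}$ such that
\begin{enumerate}
\item $c_{\{f\}}=h_f$ for all $f$, and $\|c\|_1=O(\|h\|_1)$;
\item if $|F|\ge2$ and $c_F\ne0$, then $F$ is spread;
\item $\sum_Fc_F\psi_F$ has no terms of degree at most $5$.
\end{enumerate}
\end{lemma}

\begin{proof}
The series $\sum_fh_f\psi_{\{f\}}$ has no constant term, and its linear part is $\langle Wh,\theta\rangle=0$. Let $2\le s\le5$, and suppose that the $c_F$ with $|F|<s$ have been chosen so that $\sum_{|F|<s}c_F\psi_F$ has no terms of degree below $s$. Let $P$ be its part of degree $s$. It is $\mathfrak S$-invariant, because $x$ and the chosen coefficients are. The absolute values of its coefficients sum to $O(\|h\|_1)$, since the corresponding sum for each $\psi_F$ is $O(1)$.

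Consider a monomial $\theta_{g_1}\cdots\theta_{g_s}$ of $P$. Choose disjoint $d$-sets $U_1,\dots,U_s$ uniformly at random outside $S\cup g_1\cup\dots\cup g_s$, and put $\rho_i=\rho_{g_i,\,g_i\cup U_i}$. Since $W\rho_i=\1_{g_i}$, we have $\theta_{g_i}=\sum_f\rho_i(f)\theta_f$. Therefore
\[
\theta_{g_1}\cdots\theta_{g_s}=\E\sum_{f_1,\dots,f_s}\rho_1(f_1)\cdots\rho_s(f_s)\,\theta_{f_1}\cdots\theta_{f_s}.
\]
In a nonzero term, $f_i$ has at least $d-2\ge1$ vertices in $U_i$, and no other $f_j$ meets $U_i$. So the $f_i$ are distinct and form a spread set. The coefficients on the right have total absolute value $O(1)$.

Applying this to every monomial writes $-P=\sum_{|F|=s}c_F\prod_{f\in F}\theta_f$, with $c_F$ supported on spread sets and $\sum_{|F|=s}|c_F|=O(\|h\|_1)$. The construction commutes with $\mathfrak S$, so these coefficients are invariant. Adding $\sum_{|F|=s}c_F\psi_F$ removes the terms of degree $s$ and creates none of lower degree.
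\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Put $h=y-x$. Every point of the segment from $x$ to $y$ is admissible, and the derivative of $\mu$ along it is $\sum_fh_f\partial_{\{f\}}\mu$. It suffices to bound this derivative at an arbitrary admissible point, which we again call $x$. Take $c$ from Lemma~\ref{lem:correct}. By Lemma~\ref{lem:match},
\begin{equation}\label{eq:deriv}
\Big\|\sum_fh_f\partial_{\{f\}}\mu\Big\|\le\Big\|\sum_{|F|\ge2}c_F\partial_F\mu\Big\|+O(\lambda^{-2}\|h\|_1).
\end{equation}
No member of a spread set $F$ lies inside $S$, so we may define
\[
\chi_F=\prod_{f\in F}\frac{T_f-x_f}{x_f(1-x_f)}.
\]
These variables are orthogonal, $\E\chi_F^2=O(p^{-|F|})$, and $\partial_F\mu(a)=\E[\chi_F\1\{A=a\}]$. Hence
\begin{equation}\label{eq:L2}
\Big\|\sum_{|F|\ge2}c_F\partial_F\mu\Big\|^2\le\E\Big(\sum_{|F|\ge2}c_F\chi_F\Big)^2=O\Big(\sum_{s=2}^5p^{-s}\sum_{|F|=s}c_F^2\Big).
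\end{equation}
Suppose that a spread set $F$ of size $s$ covers $i$ vertices of $S$ and $j$ other vertices. Then $j\ge s(d-2)$ and $i+j\ge s(d-2)+2$. Its orbit under $\mathfrak S$ has size at least
\[
\binom ki\binom{n-k}j=\Omega(k^in^j)=\Omega(k^2n^{s(d-2)}).
\]
By invariance, $|c_F|=O(\|h\|_1k^{-2}n^{-s(d-2)})$. Since $\|c\|_1=O(\|h\|_1)$, the $s$th summand in \eqref{eq:L2} is $O(\|h\|_1^2k^{-2}\lambda^{-s})$. As $s\ge2$ and $k\le\lambda$, the right side of \eqref{eq:deriv} is $O(\|h\|_1/(k\lambda))$.
\end{proof}

\section{Lower bounds for detection and recovery}\label{sec:lower}

In this section $\Lambda=O(\log n)$, so $k^{2d-3}=O(\lambda\log n)$. Using $\frac{d-1}{2d-3}\le\frac23$ and $\log^3n\le\lambda\le n^{d-2}$, we get
\begin{equation}\label{eq:small}
k^{d-1}=O(\lambda^{8/9})=o(\lambda),\qquad k^2\log n=o(n).
\end{equation}

\subsection{Replacing the clique}
Put
\[
N=\binom{n-k}{d-2},\qquad\gamma=\frac mN=o(p),\qquad\cE_S=\{e\in\cE:|e\cap S|=2\}.
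\]
Under $\QQ_S$, let the $T_e$ be independent, with mean $p+\gamma$ on $\cE_S$ and mean $p$ elsewhere.

\begin{lemma}\label{lem:replace}
The laws of $A$ under $\PP_S$ and $\QQ_S$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Let $w_j$ be the uniform probability vector on $\{e:|e\cap S|=j\}$, and let $J=(1-p)\binom kd$. The hyperedge probabilities under $\PP_S$ are $y=p\1+Jw_d$. Define
\[
x=p\1+J\Big[\binom d2w_2-d(d-2)w_1+\binom{d-1}2w_0\Big].
\]
To check that $Wx=Wy$, it is enough by symmetry to compare the sums over pairs with two, one and no vertices in $S$. A hyperedge with $|e\cap S|=j$ contains $\binom j2$, $j(d-j)$ and $\binom{d-j}2$ such pairs. These are quadratic polynomials in $j$, and every quadratic $P$ satisfies
\[
P(d)=\binom d2P(2)-d(d-2)P(1)+\binom{d-1}2P(0).
\]
The entries of $x-p\1$ are $O((k/n)^{d-2})=o(p)$, so $x$ is admissible. Theorem~\ref{thm:compare} and \eqref{eq:small} give $\TV(\mu_x,\mu_y)=O(k^{d-1}/\lambda)=o(1)$.

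On $\cE_S$ we have $x_e=p+\gamma$. Thus the product measure with means $x$ differs from $\QQ_S$ only through the terms $w_0$ and $w_1$. Its Kullback--Leibler divergence from $\QQ_S$ is
\[
O\Big(\frac{J^2(\|w_0\|_2^2+\|w_1\|_2^2)}p\Big)=O\Big(\frac{k^{2d-1}}{\lambda n}\Big)=O\Big(\frac{\Lambda k^2}n\Big)=o(1).
\]
Pinsker's inequality completes the proof.
\end{proof}

It now suffices to prove parts (c) and (d) with $\QQ_S$ in place of $\PP_S$, for an observer who sees all of $T$. The likelihood ratio is
\[
L_S=\frac{d\QQ_S}{d\PP_0}=\prod_{e\in\cE_S}\ell_e,\qquad\ell_e=1+\frac{\gamma(T_e-p)}{p(1-p)}.
\]
Under $\PP_0$, the variable $\ell_e-1$ is centered, is uniformly $o(1)$, and has variance $\kappa=\gamma^2/(p(1-p))$. Note that $\Lambda':=kN\kappa=(1+o(1))\Lambda$.

\subsection{Detection and almost exact recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $s=\eps/4$. For $X\subset S$, let $L_{S,X}$ be the product of $\ell_e$ over the $\binom{|X|}2N$ hyperedges $e\in\cE_S$ with $e\cap S\subset X$. Let $G_S$ be the event that $L_{S,X}\le\exp(b_{|X|})$ for all $X\subset S$, where
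\[
b_j=(1+2s)\frac{\Lambda'}{2k}\binom j2+k\sqrt{\log n}.
\]
By Taylor's formula, $\E_0\ell_e^{1+s}\le\exp(s(1+2s)\kappa/2)$. Markov's inequality for $L_{S,X}^s$ under $\QQ_S$ and a union bound give
\[
\QQ_S(G_S^c)\le2^k\exp(-sk\sqrt{\log n})=o(1).
\]

Let $S'$ be another $k$-set, with $X=S\cap S'$ of size $j$. A hyperedge of $\cE_S\cap\cE_{S'}$ that does not occur in $L_{S,X}$ has at least three vertices in $S\cup S'$. There are $O(k^3n^{d-3})$ of these, and $\kappa k^3n^{d-3}=O(\Lambda k^2/n)=o(1)$. Each hyperedge shared by two products contributes a factor $1+\kappa$ to the expectation. Dropping the indicator, or bounding it by $e^{b_j}/L_{S,X}$, gives
\begin{equation}\label{eq:two}
\E_0[L_S\1_{G_S}L_{S'}]\le(1+o(1))\exp\Big(\min\Big\{\frac{\Lambda'}k\binom j2,\ b_j\Big\}\Big).
\end{equation}

Two independent uniform $k$-sets meet in $j$ vertices with probability at most $\binom kj(k/n)^j$. Let $R_j$ be the probability of this event times the left side of \eqref{eq:two}. Then $R_0\le1+o(1)$, and we claim that $\sum_{j\ge1}R_j=o(1)$.

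For $1\le j<k/4$, the first bound in \eqref{eq:two} gives
\[
R_j\le2B(j)^j,\qquad B(j)=\frac{ek^2}{jn}\exp\Big(\frac{\Lambda'(j-1)}{2k}\Big).
\]
The function $\log B$ is convex. Also $B(1)=o(1)$, and $B(k/4)\le4e\sqrt{k/n}=o(1)$ because $\Lambda'\le\tau_1$. These terms therefore sum to $o(1)$. For $j\ge k/4$ we use the second bound and $(1+2s)\Lambda'/4\le(1-\eps/2)\log(n/k)$ to get
\[
R_j\le\exp\Big(-\frac\eps2j\log\frac nk+O(j\sqrt{\log n})\Big).
\]
These terms also sum to $o(1)$, which proves the claim.

Let $L$ and $\tilde L$ be the averages of $L_S$ and $L_S\1_{G_S}$ over $S$. We have $\tilde L\le L$, $\E_0\tilde L=1-o(1)$ and $\E_0\tilde L^2\le\sum_jR_j\le1+o(1)$. Hence $\E_0|L-1|=o(1)$, which is the statement about total variation.

For recovery, draw $S$ uniformly, then $T\sim\QQ_S$, and then $S'$ from the posterior law of $S$ given $T$. With respect to two uniform sets and an independent $T\sim\PP_0$, this triple has density $L_SL_{S'}/L$. Thus
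\[
\PP(S\cap S'\ne\emptyset)\le\QQ_S(G_S^c)+\E_0[L\1\{L<\tfrac12\}]+2\sum_{j\ge1}R_j=o(1).
\]
By the Cauchy--Schwarz inequality, every estimator satisfies
\[
\E|\hat S\cap S|=\E\sum_{v\in\hat S}\PP(v\in S\mid T)\le\Big(k\,\E\sum_v\PP(v\in S\mid T)^2\Big)^{1/2}=\big(k\,\E|S\cap S'|\big)^{1/2}=o(k).\qedhere
\]
\end{proof}

\subsection{Exact recovery}
We use the standard moderate deviation estimate for a binomial variable with variance $V$. If $z\to\infty$ and $z=o(\sqrt V)$, then each of its two tails at distance $z\sqrt V$ from the mean has probability $\exp(-(1+o(1))z^2/2)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By part (c), and passing to subsequences, we may assume that $\Lambda>(1-\eps)\tau_1$. Then $k\to\infty$ and $\sqrt{\tau_2}=\sqrt{2\log n}+\sqrt{2\log k}$.

The prior is uniform, so the best estimator maximizes $L_U$ over $k$-sets $U$. Equivalently, it maximizes $T(\cE_U)$, where $T(\cF)=\sum_{e\in\cF}T_e$. We show that under $\QQ_S$, w.h.p.\ some set $S'=(S\setminus\{u\})\cup\{v\}$ has $T(\cE_{S'})>T(\cE_S)$.

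Fix $X\subset S$ and $Y\subset[n]\setminus S$ with $|X|=\lceil k/\log k\rceil$ and $|Y|=\lceil n/\log n\rceil$. For $u\in X$ and $v\in Y$ put
\[
\cF_u=\{e\in\cE_S:e\cap X=\{u\}\},\qquad\cF_v=\{e:|e\cap S|=1,\ e\cap Y=\{v\}\}.
\]
These families are pairwise disjoint, and each has size $(1-o(1))kN$. The centered counts $\Delta_w=T(\cF_w)-\E T(\cF_w)$, $w\in X\cup Y$, are therefore independent centered binomials of variance $(1+o(1))k\sigma^2$. By the moderate deviation estimate, w.h.p.\ there are $u\in X$ and $v\in Y$ with
\begin{equation}\label{eq:extreme}
\Delta_v-\Delta_u\ge(1-o(1))\,\sigma\sqrt k\,\big(\sqrt{2\log|Y|}+\sqrt{2\log|X|}\big)=(1-o(1))\,\sigma\sqrt{k\tau_2}.
\end{equation}

Now fix any $u\in X$ and $v\in Y$, and put $S_0=S\setminus\{u\}$. The set $\cE_{S'}\setminus\cE_S$ is the union of
\[
\{e:v\in e,\ u\notin e,\ |e\cap S_0|=1\}\quad\text{and}\quad\{e:u\in e,\ v\notin e,\ |e\cap S_0|=2\}.
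\]
The first family differs from $\cF_v$ in $o(kN)$ hyperedges. The second has size $O(k^2n^{d-3})=o(kN)$. In the same way, $\cE_S\setminus\cE_{S'}$ differs from $\cF_u$ in $o(kN)$ hyperedges. Since $|\cE_S|=|\cE_{S'}|$, the mean of $T(\cE_{S'})-T(\cE_S)$ is $-\gamma|\cE_S\setminus\cE_{S'}|=-(1+o(1))mk$. So
\[
T(\cE_{S'})-T(\cE_S)=-(1+o(1))\,\sigma\sqrt{k\Lambda}+\Delta_v-\Delta_u+\Xi_{uv},
\]
where $\Xi_{uv}$ is a sum of bounded independent centered variables with total variance $o(k\sigma^2)$. Bernstein's inequality with $t=3\log n$ shows that w.h.p.\ $|\Xi_{uv}|=o(\sigma\sqrt{k\log n})$ for all $u,v$. Since $\Lambda\le(1-\eps)\tau_2$, the difference is positive for the pair in \eqref{eq:extreme}.
\end{proof}

\section{Lower bounds for efficient algorithms}\label{sec:hard}

We turn each pair of vertices of the input graph into a Poisson collection of hyperedges. If the graph has a planted clique, the resulting hypergraph has nearly the expected adjacency matrix of a hypergraph with a planted clique. Theorem~\ref{thm:compare} then applies.

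\begin{proof}[Proof of Theorem~\ref{thm:comp}(b)]
The hypothesis gives $k^{2d-4}=O(\lambda/\log^2n)$. In particular $k^{d-1}=o(\lambda)$ and $k^2=o(n)$.

\emph{Two intensities for each pair.} Let $w_{g,j}$ be the uniform probability vector on $\{f\in\cE:|f\cap g|=j\}$, for $j=0,1,2$. Let $\rho_g$ be the average of $\rho_{g,B}$ over all $B$. Then $W\rho_g=\1_g$, and by symmetry $\rho_g$ is a combination of the $w_{g,j}$ with bounded coefficients. Put $\alpha=-\log(1-p)=\Theta(p)$ and
\[
\nu_g=\frac{\alpha\binom nd}{3\binom n2}\sum_{j=0}^2w_{g,j},\qquad\nu'_g=\nu_g+\binom{k-2}{d-2}\rho_g.
\]
By symmetry $\sum_g\nu_g=\alpha\1$. Also $\|\nu_g\|_1=\Theta(\lambda)$, and $\nu'_g(f)=(1+\zeta_f)\nu_g(f)$ with $|\zeta_f|=O(m/\lambda)=o(1)$.

Let $\Pi_g$ and $\Pi'_g$ be the laws of independent Poisson counts, indexed by $\cE$, with means $\nu_g$ and $\nu'_g$. Let $Z=d\Pi'_g/d\Pi_g$ and $s=1+3\log_2n$. Since $s|\zeta_f|=o(1)$,
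\[
\log\E_{\Pi_g}Z^s=\sum_f\nu_g(f)\big[(1+\zeta_f)^s-1-s\zeta_f\big]=O(s^2m^2/\lambda)=O(1).
\]
Hence $\Pi'_g(Z>2)\le2^{1-s}\E_{\Pi_g}Z^s=O(n^{-3})$. Let $\Pi''_g$ be the positive part of $2\Pi_g-\Pi'_g$, normalized to have mass one. Then
\begin{equation}\label{eq:kernel}
\TV\big(\tfrac12(\Pi'_g+\Pi''_g),\,\Pi_g\big)=O(n^{-3}).
\end{equation}

\emph{The map.} Independently for each pair $g$, sample a vector of counts from $\Pi'_g$ if $g$ is an edge of the input graph, and from $\Pi''_g$ otherwise. Add these vectors, set $T_f=1$ exactly when the total count at $f$ is positive, and output $WT$.

To sample from $\Pi''_g$, draw from $\Pi_g$ and accept with probability $(1-Z/2)_+$. Each attempt succeeds with probability at least $\frac12$. Stopping after $n$ attempts, and computing to polynomially many bits of precision, gives polynomial running time at a cost of $o(1)$ in total variation.

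\emph{Correctness.} By \eqref{eq:kernel}, at a total cost of $O(1/n)$ we may assume that each pair outside the planted clique produces a sample from $\Pi_g$. If no clique is planted, the $T_f$ are then independent with mean $1-e^{-\alpha}=p$, as required.

If a clique is planted on $S$, the $T_f$ are independent with means $1-(1-p)e^{-b_f}$, where
\[
b=\binom{k-2}{d-2}\sum_{g\subset S}\rho_g .
\]
The vector $b$ is symmetric, and $\|b\|_1=O(k^d)$. For a given $f$ there are $O(k^{2-j})$ pairs $g\subset S$ with $|f\cap g|=j$, and each has $\rho_g(f)=O(n^{j-d})$. So $\|b\|_\infty=O((k/n)^{d-2})=o(p)$.

The vector $x=p\1+(1-p)b$ is admissible, and the mean of $T_f$ is $x_f+O(b_f^2)$. The Kullback--Leibler divergence of the law of $T$ from the product measure with means $x$ is therefore
\[
O\Big(\frac{\|b\|_1\|b\|_\infty^3}p\Big)=O\Big(\frac{k^{2d-4}}\lambda\cdot\frac{k^{2d-2}}{n^{2d-4}}\Big)=o(1).
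\]
Finally, let $y$ be the vector of hyperedge probabilities under $\PP_S$. Both $Wx$ and $Wy$ equal $\lambda+m$ on the pairs inside $S$ and $\lambda$ elsewhere, and $\|x-y\|_1=O(k^d)$. Theorem~\ref{thm:compare} gives $\TV(\mu_x,\mu_y)=O(k^{d-1}/\lambda)=o(1)$.
\end{proof}

\appendix

\section{Thresholding the pair counts}\label{sec:count}

When $m$ is large, individual entries of $A$ already reveal the clique.

\begin{algorithm}[h]
\caption{}\label{alg:count}
Given $A$ and the parameters $n,d,k,p$:
\begin{enumerate}
\item Mark every pair $g$ with $A_g>\lambda+m/2$.
\item If some pair is marked, declare that a clique is present and output the union of the marked pairs.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:comp}(a)]
Apply Lemma~\ref{lem:conc} to each single pair with $t=3\log n$. With probability at least $1-1/n$, all pairs satisfy $|M_g|\le3\sigma\sqrt{\log n}<m/2$. On this event Algorithm~\ref{alg:count} marks no pair under $\PP_0$, and marks exactly the pairs inside $S$ under $\PP_S$.
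\end{proof}

Neither this proof nor that of Lemma~\ref{lem:conc} uses the upper bound on $k$ in \eqref{eq:assume}. If $k>n^{2/3}$, then $m/\sigma=\Omega(n^{(d-2)/6})$, so Algorithm~\ref{alg:count} succeeds.

\end{document}
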